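# The Value of a Decaying Forecast: Tight Limits on Predictive Scheduling at a Wireless Access Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) can reduce delay by sending files before they are requested. However, a file sent on a wrong prediction is wasted, and predictions worsen with lead time. We ask how much a given error curve can save under the best policy. We consider one AP with bounded i.i.d. capacities, i.i.d. request sizes bounded above and away from zero, and a small capacity slack $\epsilon$. The most likely file type of a request $d\le D$ slots ahead is wrong with conditional probability $e(d)$. For every nondecreasing curve, the largest online reduction in mean backlog is within constant factors of

$$\max_{d\le D}\,(1-e(d))\min\{d,\ \sqrt{d/e(d)},\ 1/\epsilon\}.$$

The constants do not depend on the curve, $D$ or $\epsilon$, and a simple scheme attains this order. For $D\le\epsilon^{-2}$, we also find the order when all future sizes and capacities are known. It can be larger by a factor of order $\log D$, and by no more. With independent errors of fixed rate $e$, the usual FIFO pre-service saves only $O(1/e)$, however long the window. Finally, for small independent errors with $e(d)/d$ nonincreasing, we find the exact optimal backlog in a critical heavy-traffic scaling. It is given by the Halfin–Whitt formula.

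## 1 Introduction

Caching at the network edge shortens the path from a file to its user, but the wireless hop remains congested. Predictive scheduling addresses this hop by spending spare capacity on requests that have not yet arrived. With perfect prediction its effect is well understood: a window of $D$ slots shifts the delay distribution left by $D$ [2].

Huang *et al.* [1] brought this idea to wireless caching networks, pre-serving predicted requests in FIFO order. They simulated mis-predictions with both a fixed error rate and the lead-dependent rate $e(d)=d/(d+C)$. They found that type errors hurt more than size errors, and that a longer window need not help. Their theorems cover perfect prediction only.

These experiments suggest a question that, to our knowledge, has not been asked. *Given the whole curve of error against lead time, how much delay can the best scheduler save, and which part of the curve determines the answer?* Comparing a few policies cannot settle this. A scheduler may mix leads, fetch several types for one request, or postpone real requests. It may also reinvest the capacity that earlier correct guesses release.

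We answer the question for a single AP in the model of Section 3, which has bounded i.i.d. sizes and capacities, a minimum request size, and forecasts of known conditional accuracy. Our contributions are the following.

- ⋄ **Tight Characterization:** For small slack and every nondecreasing error curve, we determine the optimal online backlog reduction up to constants. A single lead determines it. Errors of different requests may be dependent.
- ⋄ **Algorithm Design:** This order is attained by *Frame-Ahead Pre-Service* (FAPS), which passes over the nearest predicted requests.
- ⋄ **Value of Size and Channel Forecasts:** For small slack and $D\le\epsilon^{-2}$, knowing all future sizes and capacities adds $\sum_d(1-e(d))/\sqrt d$ to the formula.
- ⋄ **Limits of FIFO:** Under independent errors of fixed rate, FIFO pre-service can miss the optimal reduction by an unbounded factor.
- ⋄ **Exact Asymptotics:** For small independent errors with $e(d)/d$ nonincreasing, and in the scaling of Theorem 4, FAPS is asymptotically optimal and its backlog has a closed form.

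Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents FAPS and the theorems, Section 5 applies them to particular curves, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Perfect prediction:** L. Huang *et al.* [2] introduced the window model used in [1] and proved the delay-shift theorem. Spencer *et al.* [3] and, recently, Bray [4] studied how much lookahead admission control needs. In those two models, future work cannot be served early.

**Imperfect prediction:** Zhang *et al.* [5] analyzed the delay of proactive serving, including missed requests and false alarms at fixed rates. Chen and Huang [6] optimized timely throughput under such errors with an average resource constraint. The closest work is by Liu, Yeh and Eryilmaz [7], in which each predicted request occurs with a fixed probability. They optimized within a family of threshold policies and showed that spreading pre-service beats earliest-deadline-first. The observation that chronological pre-service can be improved is therefore theirs. Tadrous and Eryilmaz [8] treated predictions that improve over time, with a convex service cost in place of queueing delay.

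Our bounds differ in that they hold over all policies and match uniformly in the error curve, the window and small slack.

**Techniques:** We use weak duality with random prices, as in multistage stochastic programming [9], and classical random-walk facts [10]. Theorem 4 passes through a leaking store, similar to the leakage queue of [11], and the diffusion of Halfin and Whitt [12].

## 3 System Model and Problem Formulation

### 3.1 Basic System Settings

One AP serves $U$ users in slots $t=1,2,\dots$, starting empty. In slot $t$, user $u$ requests one file, of type $f_u(t)\in\{1,\dots,F\}$ and size $A_u(t)\ge a>0$. The AP can send $\mu(t)$ units of data. Data are divisible, and each request is served separately. Units are chosen so that $A(t)=\sum_uA_u(t)$ and $\mu(t)$ lie in $[0,1]$.

The size vectors and the capacities form two independent i.i.d. sequences, together called the *environment*. The net input $X(t)=A(t)-\mu(t)$ has mean $-\epsilon<0$ and variance $\sigma^2>0$.

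### 3.2 Predictive Scheduling Model

Let $\mathcal F_t$ be all information about types available by slot $t$, including the types of arrived requests. The types and this filtration are independent of the environment. We assume

$$\max_f\Pr(f_u(t+d)=f\mid\mathcal F_t)=p(d)=1-e(d),\qquad 1\le d\le D,\tag{1}$$

where $e(\cdot)$ is nondecreasing. A maximizing type is the *predicted type*. Thus $e(d)$ is the error that remains after all earlier predictions have been pooled.

Every nondecreasing curve with $e(D)\le1-1/F$ occurs. To see this, take i.i.d. uniform types and generate each request's predictions in order of increasing lead, starting from the true type. At each step, redraw uniformly with a suitable probability.

In each slot, a policy divides $\mu(t)$ among arrived requests and requests up to $D$ slots ahead. It may send data of any types for a future request, but only data of the true type count.

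**Definition 1:** An *online* policy uses $\mathcal F_t$, the environment up to slot $t$, and private randomness. A *clairvoyant* policy also knows the whole future environment.

A scheduler with size forecasts, as in [1], lies between these two classes.

### 3.3 System Objectives and Problem Formulation

Let $B(t)$ be the data still missing from arrived requests at the end of slot $t$, and let $\bar B=\limsup_T T^{-1}\sum_{t\le T}\mathbb EB(t)$. By Little's law, the mean delay is $\bar B/\mathbb EA(t)$. Without pre-service, the best backlog follows

$$Q(t)=(Q(t-1)+X(t))^+,\tag{2}$$

whose stationary mean is $\bar Q=\sigma^2/(2\epsilon)+O(1)$.

**Definition 2:** The *gain* of a policy is $\bar Q-\bar B$. Its suprema over online and clairvoyant policies are $\mathcal G_{\rm on}$ and $\mathcal G_{\rm cl}$.

With $d/0=\infty$, define

$$\Lambda=\max_{d\le D}p(d)\min\Big\{d,\sqrt{\tfrac d{e(d)}},\tfrac1\epsilon\Big\},\qquad \Sigma=\sum_{d\le D}\frac{p(d)}{\sqrt d}.\tag{3}$$

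Unless stated otherwise, constants $c$ and those implied by $\asymp$ depend only on $a$ and $\sigma$. We fix the following values, which we have not tried to optimize:

$$\kappa=\frac{\sigma^2}{16},\quad\delta=\min\Big\{a,\frac\kappa3\Big\},\quad\rho=\frac{\kappa^4\delta^2}4,\quad\epsilon_0=\rho\kappa,\quad T_\epsilon=\Big\lfloor\frac{\delta^2}{4\epsilon^2}\Big\rfloor .$$

## 4 Frame-Ahead Pre-Service

### 4.1 Algorithm Design

Pre-served data act as a store of capacity. When a correctly pre-served request arrives, it releases capacity, which can be stored again. Each such hop loses a fraction $e(d)$, so many short hops can cost more than one long hop. FAPS enforces long hops.

> **Algorithm 1: FAPS$(n,m)$**, for $(m+1)n-1\le D$
>
> 1. Divide time into frames of $n$ slots.
> 2. In each slot, serve arrived requests first.
> 3. In frame $k$, spend any remaining capacity on the requests of frame $k+m$. Take them in order and send each one $a$ units, using its currently predicted type.
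> 4. If all of them have received $a$ units, leave the remaining capacity unused.

**Remark 1:** The terms of $\Lambda$ have a simple interpretation. With hops of length $d$, stored capacity lasts about $d/e(d)$ slots. In that time, a nearly empty queue leaves about $\sqrt{d/e(d)}$ units unused. The store holds only order $d$ units, and it cannot save more than the backlog, which is of order $1/\epsilon$. The first hop costs the factor $p(d)$.

### 4.2 Performance Analysis

*Optimality:* Our main result determines the online gain.

**Theorem 1.** *For every $\epsilon$, we have $\mathcal G_{\rm on}\le122\Lambda/\sigma^2$. If $\epsilon\le\epsilon_0$, let $d$ attain the maximum in (3) and put $n=\min\{\lceil d/2\rceil,T_\epsilon\}$. Then FAPS$(n,1)$ has gain at least $c\Lambda$, so $\mathcal G_{\rm on}\asymp\Lambda$.*

Appendices B and C give the proof.

**Remark 2:** The upper bound does not use $a$, and it extends to multi-AP networks with i.i.d. channels. Give the data of user $u$ a weight $w_u\ge0$, and let $\mu(t)$ be the largest weighted rate over all associations. Every network policy then induces a policy of our model. If the weighted quantities satisfy the other assumptions of Section 3, the mean weighted backlog is at least $\bar Q-122\Lambda/\sigma^2$. We do not claim a matching scheme for several APs.

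*Impact of size and channel forecasts:* A clairvoyant scheduler knows when long busy periods begin, so it can benefit from all scales of lead at once.

**Theorem 2.** *If $\epsilon\le\epsilon_0$ and $D\le\epsilon^{-2}$, then $\mathcal G_{\rm cl}\asymp\Lambda+\Sigma$.*

Appendices D and E give the proof. In this range $p(d)\sqrt d\le\Lambda$, so $\Sigma\le(1+\ln D)\Lambda$. The curve $p(d)=1/(2\sqrt d)$ attains this logarithmic factor.

*Impact of the service order:* *FIFO pre-service* serves arrived requests first. It then serves predicted requests in order of arrival, breaking ties by user index. It sends each at least $a$ units of its predicted type before moving on, and it may use size forecasts.

**Theorem 3.** *Suppose each request has one fixed prediction, which is wrong with probability $e>0$, independently across requests. For all $D$ and $\epsilon$, the gain of FIFO pre-service is at most $2+1/(2ae)$.*

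Appendix F gives the proof. For fixed $e$, the optimal gain instead has order $\min\{\sqrt D,1/\epsilon\}$ when $\epsilon\le\epsilon_0$.

*Exact asymptotics:* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 4.** *Consider a sequence of systems with fixed $a$ and $\sigma$. Suppose $e(d)/d$ is nonincreasing, and the true and predicted types that refer to different slots are independent. Put $\Gamma=D/e(D)$, and suppose*

$$e(D)\to0,\qquad De(D)\to\infty,\qquad \epsilon\sqrt{2\Gamma}/\sigma\to\beta\in(0,\infty).$$

*Then, over either online or clairvoyant policies,*

$$\frac{\inf\bar B}{\bar Q}\to\alpha(\beta)=\frac1{1+\beta\Phi(\beta)/\varphi(\beta)}.$$

*FAPS$(n,\lfloor D/n\rfloor-1)$ attains this limit whenever $n/\sqrt\Gamma\to\infty$ and $n/D\to0$.*

Appendix G gives the proof. The function $\alpha$ is the limiting Erlang C probability of waiting [12]. For $\beta=0.5$, $1$ and $2$, optimal pre-service leaves about 50%, 22% and 3% of the delay.

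## 5 Case Studies

Table 1 evaluates Theorems 1 and 2; it involves no simulation. We take $\epsilon\le\min\{\epsilon_0,1/D\}$, with $F$ large enough for the curve. In the last three rows, the constants may also depend on $\gamma$.

**Table 1. Order of the optimal gain**

| Curve | Online | Clairvoyant |
|---|---|---|
| $e(d)=0$ | $D$ | same |
| $e(d)=e$ | $(1-e)\min\{D,\sqrt{D/e}\}$ | same |
| $e(d)=d/(d+C)$, $C\ge1$ | $\min\{D,\sqrt C\}$ | same |
| $p(d)=\frac12d^{-\gamma}$, $0\le\gamma<\frac12$ | $D^{1/2-\gamma}$ | same |
| $p(d)=\frac12d^{-1/2}$ | $1$ | $\log(D+1)$ |
| $p(d)=\frac12d^{-\gamma}$, $\gamma>\frac12$ | $1$ | same |

**Type errors and size errors:** FAPS uses only the minimum size $a$, so size errors cannot change the order of the optimal gain in the first three rows. A fixed rate of type errors lowers that order from $D$ to $\sqrt D$. This agrees with the ordering observed in [1].

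**Fixed error rates:** With i.i.d. uniform types, blind guessing has $p=1/F$, and FAPS then gains order $\sqrt D/F$. For large $D$, this beats FIFO with any fixed positive rate of independent errors.

**Lead-dependent error rates:** For the curve of [1], we have $p(d)\sqrt{d/e(d)}=C/\sqrt{d+C}\le\sqrt C$ and $\Sigma\le\min\{2\sqrt D,\pi\sqrt C\}$. The lead $\min\{D,\lfloor\sqrt C\rfloor\}$ gives the matching lower bound. A window of $\sqrt C$ slots therefore already yields a constant fraction of the best gain, although the error at its far end is only about $C^{-1/2}$. Theorem 4 applies when $\sqrt C\ll D\ll C$, with $\Gamma=C+D$.

## 6 Conclusions

For a heavily loaded AP with i.i.d. sizes and capacities, one number computed from the error curve gives the order of the delay that online pre-service can save. Attaining it can require passing over the nearest predictions. Matching schemes for several APs remain open, as do exact constants when errors are not small.

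## Appendix A: Preliminaries

Extend the environment to all integer times, and let $Q(t)$ be the stationary solution of (2). Write $x^-=\max\{-x,0\}$. Let $I(t)=(Q(t-1)+X(t))^-$ be the idle capacity of $Q$, and let $\Psi(x)=\Pr(Q\le x)$.

Let $W_j$ be a random walk with steps distributed as $X$ and $W_0=0$. Then $Q$ has the law of $\sup_jW_j$. After $j$ slots, a queue started empty has the law of $\max_{i\le j}W_i$, and it has idled $\max_{i\le j}(-W_i)$ [10].

**Lemma 1.**

(a) *$\mathbb EI=\epsilon$, $\bar Q=(\mathbb EX^2-\mathbb EI^2)/(2\epsilon)$, and $\Pr(Q\ge x)\le\exp(-2\epsilon x)$.*

(b) *$\Psi(0)\ge\epsilon$, and $\frac12\min\{1,\epsilon x\}\le\Psi(x)\le2\epsilon(x+2)/\sigma^2$ for $x\ge0$.*

(c) *$\mathbb E\max_{i\le j}W_i\le\min\{\sqrt j,1/\epsilon\}$ and $\mathbb E\max_{i\le j}(-W_i)\le\sqrt j+\epsilon j$.*

(d) *If $1\le j\le\kappa^2/\epsilon^2$, then $\Pr(\pm W_j\ge\kappa\sqrt j)\ge\kappa^2$ for each sign.*

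*Proof.* (a) Hoeffding's lemma makes $\exp(2\epsilon W_j)$ a supermartingale, which gives the tail bound. For the identities, take first and second moments in $Q(t)-I(t)=Q(t-1)+X(t)$, using $Q(t)I(t)=0$.

(b) Since $I\le\mathbf 1\{Q=0\}$, we have $\Psi(0)\ge\epsilon$. This also gives the lower bound for $x\le2$.

For $\ell\ge0$, put $\psi(y)=\frac12((\ell-y)^+)^2$. By stationarity,

$$\mathbb E\psi(Q(t-1)+X(t))-\mathbb E\psi(Q)=\ell\epsilon+\tfrac12\mathbb EI^2\in[\ell\epsilon,(\ell+1)\epsilon].$$

By Taylor's formula, the left side lies between $\frac12\sigma^2\Psi(\ell-1)$ and $(\epsilon\ell+\frac12)\Psi(\ell+1)$. Take $\ell=x+1$ for the upper bound. For the lower bound with $x\ge2$, take $\ell=x-1\ge x/2$.

(c) The second moment of a queue started empty grows by at most $1$ per slot, and its mean is at most $\bar Q$. Its expected idle capacity over $j$ slots is its mean plus $\epsilon j$.

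(d) Let $V=W_j+\epsilon j$. Then $\mathbb EV^2=j\sigma^2$ and $\mathbb EV^4\le7j^2\sigma^2$. Hölder's inequality gives $\mathbb E|V|\ge\sigma^2\sqrt{j/7}$, so $\mathbb EV^\pm\ge3\kappa\sqrt j$. By Cauchy–Schwarz,

$$\mathbb EV^\pm\le2\kappa\sqrt j+\sqrt{j\Pr(\pm V\ge2\kappa\sqrt j)}.$$

The claim follows because $\epsilon j\le\kappa\sqrt j$. ∎

Now consider a policy that serves arrived requests first. Let $Y(t)$ be the useful data pre-served for slot $t$, and let $\hat I(t)$ be the capacity left after serving arrived requests. Then $B(t)=(B(t-1)+X(t)-Y(t))^+$. Hence $\Delta=Q-B\ge0$, $\hat I\ge I$, and

$$\Delta(t)=\min\{Q(t),\Delta(t-1)+Y(t)\},\tag{4}$$

$$\Delta(t)+\hat I(t)=\Delta(t-1)+Y(t)+I(t).\tag{5}$$

## Appendix B: Upper Bound in Theorem 1

**Step 1: Treat short leads as perfect.** Let $y_d(t)$ be the data sent in slot $t$ at lead $d$, and let $z_d(t)$ be the part that has the true type. Both vanish for $t\le0$. By (1), even a clairvoyant policy satisfies

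$$\mathbb E[z_d(t)\mid\text{env}]\le p(d)\,\mathbb E[y_d(t)\mid\text{env}].\tag{6}$$

For an integer $L\ge0$, let $B_L(t)$ be the data missing after slot $t$ from requests that arrive by $t+L$. Then $B_L\le B+L$, and

$$B_L(t)-B_L(t-1)\ge A(t+L)-\mu(t)+\sum_{d>L}\big(y_d(t)-z_d(t+L-d)\big).\tag{7}$$

Here and in Appendix D, we write $X(t)$ for $A(t+L)-\mu(t)$ and build $Q$ from it. The law of the sequence is unchanged.

If $\Lambda\ge1/(2\epsilon)$, every gain is at most $\bar Q\le\Lambda$. Otherwise take $L=\lfloor2\Lambda\rfloor$. By (3), each lead $d>L$ falls into one of two cases:

- (i) $p(d)\ge\frac12$ and $e(d)\ge d/(4\Lambda^2)$;
- (ii) $p(d)<\frac12$ and $p(d)\min\{\sqrt d,1/\epsilon\}\le\Lambda$.

**Step 2: Construct prices.** Let $\mathbb E_t$ condition on sizes up to $t+L$, capacities up to $t$, all type information, and the private randomness. For an online policy, this determines $B_L(t)$ and $y_d(t)$. Later values of $X$ are independent of it.

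Let $\tau_t=\min\{j\ge0:Q(t+j)=0\}$ and $R(t)=\epsilon\,\mathbb E_t\tau_t$. Wald's identity gives $Q\le R\le Q+1$, so $R$ changes by at most $2$ per slot. If $Q(t)=0$, then $R(t)=0$. Otherwise $\mathbb E_tR(t+1)=R(t)-\epsilon$.

Put $K=8\Lambda$ and

$$\phi(y)=\frac{((2K-y)^+)^2}{4K},\qquad g(y)=y+\phi(y),\qquad\pi(t)=\frac{g(R(t))}\epsilon .$$

On $[0,\infty)$, the function $g$ is convex, with $g(0)=K$, $g'(0)=0$, $g'\le1$ and $g''\le1/(2K)$. Also $y/2+3K/4\le g(y)\le y+K$. We claim that

$$\pi(t)\le1+\mathbb E_t\pi(t+1),\tag{8}$$

$$p(d)\,\mathbb E_t\pi(t+j)\le\pi(t)\qquad(d>L,\ 0\le j\le d),\tag{9}$$

$$\mathbb E[\pi(t)X(t)]\ge\bar Q-K(1+14/\sigma^2).\tag{10}$$

If $Q(t)>0$, then (8) follows from Jensen's inequality and $g'\le1$. If $Q(t)=0$, it holds because $g$ is smallest at $0$.

For (9) in case (i), note that $g'(R(t))\,\mathbb E_t[R(t+1)-R(t)]\le0$ always. By Taylor's formula, $g(R)$ therefore has drift at most $1/K$ per slot. Since $g\ge K$,

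$$\mathbb E_tg(R(t+j))\le(1+d/K^2)\,g(R(t))\le(1+e(d))\,g(R(t)).$$

Multiplying by $1-e(d)$ gives (9).

In case (ii), Lemma 1(c) gives $\mathbb E_tR(t+j)\le R(t)+2\min\{\sqrt d,1/\epsilon\}$. Hence

$$p(d)\,\mathbb E_tg(R(t+j))\le\tfrac12(R(t)+K)+2\Lambda\le g(R(t)).$$

For (10), write

$$Q(0)=\sum_{j\ge0}X(-j)\,\mathbf 1\{Q(-j),\dots,Q(0)>0\}.$$

Taking expectations and using stationarity gives $\bar Q=\mathbb E[X(t)\tau_t]=\mathbb E[X(t)R(t)]/\epsilon$. Next, $\mathbb E[\phi(R(t-1))X(t)]\ge-\epsilon K$. Finally, $|\phi(R(t))-\phi(R(t-1))|$ is at most $\min\{K,2\}$, and it vanishes unless $Q(t-1)\le2K+1$. By Lemma 1(b), its mean is at most $14\epsilon K/\sigma^2$. Together these prove (10).

**Step 3: Sum.** Multiply (7) by $\pi(t)$, sum over $t\le T$, and take expectations. By (6) and (9),

$$\mathbb E[\pi(t+d-L)z_d(t)]\le\mathbb E[\pi(t)y_d(t)],$$

so the pre-service terms have a nonnegative total. Summation by parts and (8) yield

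$$T\,\mathbb E[\pi(1)X(1)]\le\mathbb E[\pi(T)B_L(T)]+\sum_{t<T}\mathbb EB_L(t).$$

We may assume $\bar B<\infty$, so $\mathbb EB_L(T)$ is bounded along a subsequence. Since $B_L(T)\le T+L$ and $\mathbb E\pi^2<\infty$, Cauchy–Schwarz makes the first term on the right $O(\sqrt T)$ along it. Therefore

$$\bar B\ge\bar Q-L-K(1+14/\sigma^2)\ge\bar Q-122\Lambda/\sigma^2.\qquad∎$$

## Appendix C: Lower Bound in Theorem 1

Fix an integer $1\le T\le T_\epsilon$, put $K=\delta\sqrt T$, and divide time into blocks of $T$ slots. Call the block $(t_0,t_0+T]$ *good* if $Q$ idles at least $K$ in it and $Q(t_0+T+1)\ge2K$. The *tail* of a good block is the set of slots $t\ge t_0+2T$ such that $Q\ge K$ throughout $(t_0+T,t]$.

**Lemma 2.** *The long-run expected fraction of slots that lie in tails is at least $\rho$.*

*Proof.* Split $(t_0,t_0+T+1]$ into its first $\lceil T/2\rceil$ slots and the rest. Each part has between $T/2$ and $T$ slots. The block is good if the following three independent events occur:

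- $Q(t_0)\le K$;
- the net input of the first part is at most $-2K$;
- the net input of the second part is at least $2K$.

Since $2K\le\kappa\sqrt{T/2}$, Lemma 1(b) and (d) give probability at least $\epsilon K\kappa^4/2$.

By Wald's identity, $Q$ then takes at least $K/\epsilon$ slots on average to fall below $K$. Since $T\le K/(2\epsilon)$, the conditional mean size of the tail is at least $K/(2\epsilon)$. Each block thus contributes at least $\kappa^4K^2/4=\rho T$ slots in expectation. Different tails are disjoint, because every good block contains a zero of $Q$. ∎

Take $d$ and $n$ as in the theorem, and write $p=p(d)$ and $e=e(d)$. Put

$$N=\min\{n,\lfloor1/e\rfloor,\lfloor T_\epsilon/n\rfloor\},\qquad T=Nn.$$

Then $K\le an$, and $T\ge\min\{d^2/4,\,d/(4e),\,T_\epsilon/2\}$. Hence $pK\ge\delta^2\Lambda/4$. Every lead used by FAPS$(n,1)$ is at most $2n-1\le d$.

Condition on the environment and fix a good block, with frames $1,\dots,N$. For frame $k$, define the following quantities:

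- $i_k$ and $\hat i_k$ are the totals of $I$ and $\hat I$ over the frame;
- $\Delta_k$ is the value of $\Delta$ at its end;
- $j_k=\min\{K,\hat i_k\}$;
- $g_k$ is the correct part of the first $j_k$ units pre-served during the frame.

FAPS does pre-serve at least $j_k$ units, because $K\le an$. Put $h_0=0$ and

$$h_k=\min\{K,\Delta_k+g_k\},\qquad v_k=\min\{K,\Delta_k+j_k\}.$$

We have $h_k\ge v_k-(j_k-g_k)$, and (1) gives $\mathbb E(j_k-g_k)\le e\,\mathbb Ej_k\le e\,\mathbb Ev_k$. Thus $\mathbb Eh_k\ge p\,\mathbb Ev_k$. With $x_k=\min\{1,i_k/K\}$, equation (5) gives

$$v_k\ge\min\{K,h_{k-1}+i_k\}\ge x_kK+(1-x_k)h_{k-1}.$$

Induction now yields

$$\mathbb Eh_N\ge p^NK\Big(1-\prod_{k\le N}(1-x_k)\Big)\ge\frac{pK}6.$$

The last step uses $\sum_kx_k\ge1$ and $p^{N-1}\ge1/3$, which follows from $Ne\le1$.

The amount $g_N$ is credited during the frame after the block. By (4), $\Delta(t)\ge h_N$ throughout the tail, and $\Delta\ge0$ elsewhere. By Lemma 2, the gain is at least $\rho pK/6\ge\rho\delta^2\Lambda/24$. ∎

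## Appendix D: Upper Bound in Theorem 2

**Lemma 3.** *For $j\ge1$, we have $\mathbb E[-W_j\mid\sup_iW_i=0]\le c(\sqrt j+\epsilon j)$.*

*Proof.* Let $\tau=\min\{i:W_i>0\}$ and $u=\mathbb E\min\{\tau,j\}$. Then $u$ is the expected number of times $i<j$ at which a queue started empty is empty. Each such time is followed by expected idle capacity $\mathbb EX^-\ge\sigma^2/2$. By Lemma 1(c), $u\le2(\sqrt j+\epsilon j)/\sigma^2$.

Optional stopping gives $\mathbb E[-W_i;\tau>i]\le1+\epsilon u$ for $i\le j$. Summing the increments of the squared stopped walk then gives

$$\mathbb E[W_j^2;\tau>j]\le u+2\epsilon j(1+\epsilon u).$$

By the Markov property, the quantity to be bounded is $\mathbb E[-W_j\Psi(-W_j);\tau>j]/\Psi(0)$. If $j\le\epsilon^{-2}$, Lemma 1(b) bounds it by

$$2\sigma^{-2}\,\mathbb E[W_j^2-2W_j;\tau>j]\le c\sqrt j.$$

Otherwise, $\Psi\le1$ bounds it by $1/\epsilon+u\le c(\sqrt j+\epsilon j)$. ∎

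We reuse Step 1 of Appendix B, so we may assume $\Lambda<1/(2\epsilon)$. Define two independent auxiliary variables.

- $J_1$ is geometric, with $\Pr(J_1\ge j)=\exp(-j/(4\Lambda^2))$ for $j\ge0$.
- $J_2$ is the sum, up to the first zero, of i.i.d. draws $\xi\in\{0,\dots,D\}$ with $\Pr(\xi\ge d)=\min\{p(d),\frac12\}$ for $1\le d\le D$.

Their sum $J$ satisfies

$$\Pr(J\ge j+d)\ge p(d)\Pr(J\ge j)\qquad(j\in\mathbb Z,\ d>L).\tag{11}$$

Indeed, in case (i), $J_1$ has this property because $p(d)\le\exp(-e(d))$. In case (ii), $J_2$ has it: once the running sum reaches $j$, the next draw is at least $d$ with probability $p(d)$. This is the familiar "new worse than used" property of geometric sums [13]. Adding an independent variable preserves (11).

We have $\mathbb EJ_1\le4\Lambda^2$, and the mean number of draws is at most $2$. Moreover $\epsilon\xi\le\sqrt\xi$ and $\mathbb E\sqrt\xi\le\Sigma$. Subadditivity of the square root and Wald's identity give

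$$\mathbb E[\sqrt J+\epsilon J]\le4\Lambda+4\Sigma.$$

Fix $t$, and let $s\le t$ be the last zero of $Q$. Define $w(j)=\Pr(J\ge j)$ and use the prices $\pi(r)=w(s+1-r)$. They depend only on the environment, are nondecreasing in $r$, and equal $1$ for $r>s$.

Multiply (7) at time $r$ by $\pi(r)$ and sum over $1\le r\le t$. The left side is at most $B_L(t)$. By (6) and (11), the pre-service terms have nonnegative mean. Hence

$$\mathbb EB_L(t)\ge\mathbb E\sum_{r=1}^t\pi(r)X(r).$$

Including the terms $r\le0$ changes the right side by at most $\mathbb E(J-s)^+$. This tends to $0$ as $t\to\infty$, since $J$ and $t-s$ have fixed laws with finite means.

The terms with $r>s$ sum to $Q(t)$. Given $s$, the sequence $X(s),X(s-1),\dots$ is a sequence of i.i.d. steps conditioned to have nonpositive partial sums. By Lemma 3, the terms with $r\le s$ therefore have mean at least $-c\,\mathbb E[\sqrt J+\epsilon J]$. It follows that $\bar B\ge\bar Q-L-4c(\Lambda+\Sigma)$. ∎

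## Appendix E: Lower Bound in Theorem 2

Let $D'=\min\{D,\lfloor\epsilon_0^2/\epsilon^2\rfloor\}\ge1$. For each $k\ge0$ with $3\cdot4^k\le D'$, put $T_k=4^k$ and $K_k=\delta2^k$. Call $s\ge D'$ an *anchor* if $Q(s)=0$ and $Q>0$ on $(s,s+D']$. A clairvoyant scheduler can locate the anchors, simulating the environment before slot $1$ privately.

The policy serves arrived requests first. For each anchor $s$, it lists the idle capacity of $Q$ backward in time from $s$. If $Q$ idles at least $K_k$ in $(s-T_k,s]$, the policy takes the portion between positions $K_k/2$ and $K_k$ of this list. It spends that portion on the predicted types of requests in $(s+T_k,s+2T_k]$.

This is feasible because $\hat I\ge I$ and $K_k\le aT_k$. Portions are disjoint across scales and anchors, and so are target intervals. Given the environment, the correct part $g_k\le K_k/2$ of a portion has mean at least $p(3T_k)K_k/2$.

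Fix $t$, and let $s\le t$ be the last zero of $Q$. Call $k$ *successful* if:

1. $Q\ge K_k$ on $(s+T_k,t]$;
2. $t-s>D'$;
3. $Q$ idles at least $K_k$ in $(s-T_k,s]$.

Condition 1 holds whenever $t$ lies in a tail for block length $T_k$. By stationarity and Lemma 2, it has probability at least $\rho$.

Condition 2 fails only if $Q(t-D')$ is at most the largest fall of the net input from time $t-D'$ over the next $D'$ slots. By Lemma 1(b) and (c), this has probability at most

$$2\epsilon(\sqrt{D'}+\epsilon D'+2)/\sigma^2\le8\epsilon_0/\sigma^2=\rho/2.$$

Given $s$, the excursions of $Q$ from zero before $s$, listed backward, are i.i.d. and independent of later inputs. Idle capacity occurs only in the last slot of an excursion. The idle capacity in condition 3 therefore stochastically dominates that of a queue started empty and run for $T_k$ slots, which is at least $-W_{T_k}$. By Lemma 1(d), condition 3 has conditional probability at least $\kappa^2$. So $k$ is successful with probability at least $\rho\kappa^2/2$.

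Suppose $s\ge D'$, an event whose probability tends to $1$ as $t\to\infty$. Iterating (4) gives

$$\Delta(t)=\min_{s\le r\le t}\Big[Q(r)+\sum_{r<r'\le t}Y(r')\Big].$$

For any $r$, the successful portions with $r\le s+T_k$ are credited after $r$. If $k^*$ is the largest other successful index, the other successful portions total at most $K_{k^*}\le Q(r)$. Thus $\Delta(t)$ is at least the sum of the successful $g_k$, and

$$\mathcal G_{\rm cl}\ge c\sum_k2^kp(3T_k)\ge\frac c6\sum_{3\le d\le D'}\frac{p(d)}{\sqrt d}.$$

The terms $d=1,2$ total at most $2\Lambda$, which Theorem 1 covers. Finally, $p$ is nonincreasing and $D\le2D'/\epsilon_0^2$. The sum up to $D'$ is therefore at least a constant fraction of $\Sigma$. ∎

## Appendix F: Proof of Theorem 3

Let $S(t)$ be the data already sent for requests arriving after $t$, and let $Z=B-S$. Let $\eta(t)$ indicate that the first request of slot $t$ is mis-predicted. Under FIFO, that request has received at least $\min\{S(t-1),a\}$ units, and $S\ge Z^-$. Hence

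$$Z(t)\ge Z(t-1)+X(t)+\eta(t)\min\{Z(t-1)^-,a\}.$$

Let $Z'$ obey this recursion with equality, starting from $0$. The right side is nondecreasing in $Z(t-1)$, so $Z'\le Z\le B\le Q$.

Put $K=\mathbb EX^2/(2ae)$, and let $f$ be a convex increasing function with $f'(z)=K+(z+2)^+$. We bound the drift of $f(Z')$ at a state $z$.

- If $z\ge-a$, then $z+X\ge-2$, where $f$ is quadratic. The drift is at least $\frac12\mathbb EX^2-\epsilon f'(z)$.
- If $z<-a$, convexity gives drift at least $(ae-\epsilon)f'(z)\ge\frac12\mathbb EX^2-\epsilon f'(z)$.

Now average over time, using $\mathbb Ef(Z'(T))\le\mathbb Ef(Q)<\infty$ and $f'(Z')\le K+2+B$. This gives

$$\bar B\ge\frac{\mathbb EX^2}{2\epsilon}-K-2\ge\bar Q-\frac1{2ae}-2.\qquad∎$$

## Appendix G: Proof of Theorem 4

Write $e=e(D)$ and $b=\sigma\sqrt{\Gamma/2}$, so that $\bar Q/b\to1/\beta$. We compare both bounds with the recursion

$$\zeta(r)=\zeta(r-1)+\zeta(r-1)^-/\Gamma+X(r).\tag{12}$$

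It is monotone in the state and preserves the inequality $\zeta\le Q$.

**Lemma 4.** *Run (12) from time $t_0$ to $t=t_0+\lceil T\Gamma\rceil$. Suppose $\zeta(t_0)\le Q(t_0)$ is determined by the past, and $\mathbb E\zeta(t_0)^2=O(\Gamma)$ uniformly in $t_0$. Then $\max|\zeta|=O_P(b)$ for fixed $T$. Moreover, $\mathbb E\zeta(t)^+/b\to\alpha(\beta)/\beta$ as first $\Gamma\to\infty$ and then $T\to\infty$, uniformly in $t_0$.*

*Proof.* The scaled initial values are tight, so pass to a subsequence on which they converge. Scale time by $\Gamma$ and space by $b$. Donsker's theorem for bounded triangular arrays and Gronwall's inequality give convergence on $[0,T]$ to

$$dV=(-\beta+V^-)\,dt+\sqrt2\,d\mathcal W,$$

where $\mathcal W$ is a standard Brownian motion. This is the ergodic diffusion of [12], with stationary density proportional to $\exp(-\beta v-(v^-)^2/2)$. Integration gives the stationary value $\mathbb EV^+=\alpha(\beta)/\beta$. By monotonicity, convergence to stationarity is uniform over compact sets of starting points. The bound $\zeta^+\le Q$ and Lemma 1(a) give uniform integrability in both limits. ∎

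**Lower bound on the backlog.** Put $\theta=1-1/\Gamma$. Since $e(d)\ge d/\Gamma$, we have $p(d)\le\theta^d$. Take any clairvoyant policy, and let a tilde denote expectation given the environment. Define

$$H(t)=\sum_{s,d:\ s\le t<s+d}\theta^{\,t-s-d}\,\tilde z_d(s),\qquad Z=\tilde B-H.$$

By (6),

$$H(t)\le\theta H(t-1)+\sum_d\big(\tilde y_d(t)-\tilde z_d(t-d)\big).$$

Subtract this from the conditional expectation of (7) with $L=0$. Since $H\ge Z^-$,

$$Z(t)\ge Z(t-1)+Z(t-1)^-/\Gamma+X(t).$$

Thus $\tilde B\ge\zeta^+$, where $\zeta$ solves (12) from $\zeta(0)=0$. This solution lies between $\sum_{j<t}\theta^jX(t-j)$ and $Q(t)$, so its second moment is $O(\Gamma)$. Lemma 4 gives $\liminf(\inf\bar B)/\bar Q\ge\alpha(\beta)$.

**Upper bound for FAPS.** Every lead used lies between $D-3n$ and $D$. Define $S$ and $Z=B-S$ as in Appendix F. Let $P(r)\le1$ be the data pre-served for slot $r$, and let $w(r)$ be the wrong part. Then

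$$Z(r)=Z(r-1)+X(r)+w(r)+\text{unused capacity},\tag{13}$$

and capacity is unused only if $S(r)\ge an$.

Fix $T$, let $t=t_0+\lceil T\Gamma\rceil$, and start (12) from $\zeta(t_0)=Q(t_0)\ge Z(t_0)$. The estimates below are uniform in $t_0\ge0$.

*First, backlog and stored data are never both large.* Let $\omega$ be the largest absolute net input over an interval of at most $D$ slots inside $(t_0-D,t]$. Since $D/\Gamma\to0$, Donsker's theorem gives $\omega=o_P(b)$. If $S(r)>0$, then $B$ vanished within the last $D$ slots, so $B(r)\le\omega$. Hence

$$B\le Z^++\omega,\qquad S\le Z^-+\omega.\tag{14}$$

*Second, the waste is concentrated.* Condition on the environment and on all true and predicted types that refer to slots before $r$. This fixes the times and amounts of pre-service for slot $r$. By independence, $w(r)$ has conditional mean at most $eP(r)$ and conditional variance at most $e$. Doob's inequality gives, simultaneously for all $s\in[t_0,t]$,

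$$\sum_{s<r\le t}w(r)\le e\sum_{s<r\le t}P(r)+o_P(b)\le eS(s)+\frac e{D-3n}\sum_{s<r<t}S(r)+o_P(b).\tag{15}$$

The second inequality holds because each unit sent after $s$ is counted in $S$ for at least $D-3n$ slots.

*Finally, we compare $Z$ with $\zeta$.* Suppose $Z(t)>\zeta(t)$, and let $s$ be the last earlier time with $Z(s)\le\zeta(s)$. By (14), $S\le\zeta^-+\omega=O_P(b)$ on $(s,t]$. Also $S(s)\le S(s+1)+1$. Since $n/b\to\infty$, with probability tending to $1$ no capacity is unused on $(s,t]$.

We have $e/(D-3n)=(1+o(1))/\Gamma$. The right side of (15) is therefore at most

$$\Gamma^{-1}\sum_{s\le r<t}\zeta(r)^-+o_P(b).$$

Comparing (12) with (13) gives $Z(t)\le\zeta(t)+o_P(b)$. By (14), $B(t)\le\zeta(t)^++o_P(b)$ in all cases. The bound $B\le Q$ supplies uniform integrability, so Lemma 4 gives $\limsup\bar B/\bar Q\le\alpha(\beta)$. ∎
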